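# Assumption-Free Inference for Distributional Matrix Completion via Repeated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision based on an imputed distribution needs an error bar around that distribution. Existing confidence bands for distributional matrix completion are asymptotic and rely on a latent-factor model. We determine how small confidence sets can be when no model is trusted. From an imputation and about $K$ held-out entries with $n\ge2$ samples each, we construct simultaneous bands and Wasserstein balls that cover a prescribed fraction of the true distributions. Coverage holds in finite samples, for every matrix, and under missingness that may depend on the distributions. We also prove matching lower bounds.

For a regular imputation on the line with root-mean-square Wasserstein error $\varepsilon$, the optimal radius has order $\varepsilon+(n\sqrt K)^{-1/2}$. The second term is at most the parametric rate for rank-one completion, so abandoning the model costs only a constant factor. The same holds in the plane, up to logarithms. In dimension $d\ge3$, an additional term $\varepsilon^{2/d}n^{-(d-2)/d^2}$ is unavoidable. For bands, we find the optimal width, up to logarithms, for every modulus of continuity of the error. With enough entries, a uniform error $\varepsilon$ can be certified to accuracy $\varepsilon^{2/3}$ from two or three samples per entry, $\varepsilon^{4/5}$ from four or five, and so on.

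## 1 Introduction

An imputed distribution supports a decision only if one knows how far to trust it. A clinician who reads a tail probability from a reconstructed blood-pressure record needs a bound on its error. So does a planner who sets inventory from a reconstructed demand quantile.

Feitelberg et al. (2024) introduced *distributional matrix completion* (DMC), in which some entries of a matrix of distributions are seen through samples and the rest must be imputed. Their estimator, Dist-NN, comes with simultaneous confidence bands. These require a Lipschitz latent-factor model, regular densities, missingness completely at random, a diverging number of samples per entry, and negligible bias. With $M$ columns and observation probability $p$, their bias condition forces a width of larger order than $(Mp^2)^{-1/8}$. They leave open inference for their doubly robust estimator, informative missingness, and multivariate entries.

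In this paper, we ask how small a confidence set for a missing distribution can be if it must stay valid for *every* matrix. The answer provides inference in all three of those settings.

### 1.1 Our approach: polynomial certificates

The distance from an imputation to the truth is not observed even at a held-out entry. Comparing the imputation with that entry's empirical distribution adds the error of a small sample, which can swamp the error of a good imputation.

We instead bound the distance using nonnegative polynomials of degree at most $n$ in the unknown distribution. We call these *certificates*. Each has an unbiased estimator from one entry, so its noise averages out across entries. The main work is to find certificates that lose as little as possible, and to show that no other method loses less.

### 1.2 Motivating example: auditing an intensive-care imputation

Suppose an imputation says that patients are hypotensive for 30% of each of many monitoring windows. We take one held-out reading per window and find that 30% are hypotensive. The imputation may be exactly right. It is equally possible that 30% of the windows are hypotensive throughout and the others never are.

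Two independent readings per window separate these cases. Both are hypotensive with probability 9% in the first case and 30% in the second. Our results say how far this reasoning extends from one probability to an entire distribution.

### 1.3 Contributions

1. **Optimal Wasserstein balls in every dimension (Sec. 3.2).** We find the minimax radius up to constants on the line and up to logarithms otherwise. Its form changes between dimensions two and three.
2. **Optimal simultaneous bands (Sec. 3.3).** We find the minimax width, up to logarithms, jointly in the number of samples, the number of entries, and the modulus of continuity of the error.
3. **Model-free inference for DMC (Sec. 4).** The guarantees do not depend on how the imputation was computed. They allow unknown observation probabilities, subject to a known lower bound.

### 1.4 Related work

**Matrix completion.** Choi et al. (2024) and Wang and Wong (2026) estimate matrices of distributions under factor and low-rank models. For scalar entries, Chen et al. (2019) give model-based intervals. Conformal methods (Gui et al., 2023; Lunde et al., 2026) need no low-rank model, but they cover a realized observation rather than its distribution. Carpentier et al. (2018) show that repeated observations make adaptive Frobenius confidence sets possible when the noise variance is unknown.

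**Distribution-free inference with repeated measurements.** This is the closest literature. Barber (2020) shows that a conditional probability cannot be localized without repetition. Lee and Barber (2021) use repetition to obtain intervals for a conditional mean, at a fourth-root rate in the number of repeated pairs. Johnson et al. (2024) use paired responses to bound individual probabilities, and Ahdritz et al. (2025) use larger groups of discrete labels. Thus the contrast between one and two samples, and the fourth-root rate for a scalar, are known. We also borrow held-out risk estimation from Robins and van der Vaart (2006), and the passage from moments to average coverage from Armstrong et al. (2022). To our knowledge, the optimal sizes of sets for entire distributions are new, including their dependence on dimension and on $n$.

**Distribution testing and optimal transport.** Our proofs draw on empty-cell and coincidence tests (David, 1950; Paninski, 2008), shifted grids (Indyk and Thaper, 2003), and multiscale transport bounds (Do Ba et al., 2011; Niles-Weed and Berthet, 2022). The lower bounds use moment matching, as in functional estimation and tolerant testing (Lepski et al., 1999; Canonne et al., 2022). Garg et al. (2023) test the *average* of many distributions from a few samples of each. We need control of the individual distributions.

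### 1.5 Organization

Sec. 2 defines the problem. Sec. 3 gives the procedures and their optimality for a generic collection of entries, and Sec. 4 applies them to matrices. Sec. 5 discusses limitations. All proofs are in the appendices.

## 2 Setup and assumptions

### 2.1 Problem setup

Each entry $e$ of a finite set $\mathcal E$ has an unknown distribution $\mu_e$ and a known, nonrandom imputation $\nu_e$. A random subset $\mathcal R\subseteq\mathcal E$ is revealed. Given $\mathcal R$, each revealed entry supplies $n$ i.i.d. samples from $\mu_e$, independently across entries.

**Assumption 1 (Overlap).** Entries are revealed independently with unknown probabilities $\pi_e\ge\pi$, where $\pi>0$ is known.

The $\pi_e$ may depend on the true distributions in any way. Put
$$K=\pi|\mathcal E|,\qquad \ell=\lceil\log_2(nK)\rceil .$$
Fix $\alpha,\delta\in(0,1/20]$ and suppose $K\ge8\log(2/\delta)/\alpha$.

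**Definition 1 (Honest procedure).** A procedure returns a set $\mathcal C_e$ of distributions for each $e\in\mathcal E$. It is *honest* if, for all $(\mu_e)$ and all $(\pi_e)$ satisfying Assum. 1,
$$\mathbb P\big(\mu_e\in\mathcal C_e\text{ for at least }(1-\alpha)|\mathcal E|\text{ entries}\big)\ge1-\delta .$$
Its *size* is the average diameter of the sets $\mathcal C_e$.

Some exceptional entries must be allowed, since an unrevealed entry can be changed without changing the data.

Our upper bounds on size also assume $\pi_e\le\Gamma\pi$, although the procedures do not use $\Gamma$. Constants $c,C$, including those implicit in $\asymp$, depend only on $\alpha,\delta,\Gamma$ and the parameters $d,\Lambda$ below.

### 2.2 Wasserstein balls and regular imputations

For balls, all distributions lie on $[0,1]^d$, and diameters are measured in the 2-Wasserstein distance $W_2$. A support bound prevents an undetectably small mass from lying arbitrarily far away. Write $U$ for the uniform distribution on $[0,1]^d$, and fix $\Lambda\ge2$.

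**Definition 2 (Regular imputation).** The imputation $\nu_e$ is regular if it is the image of $U$ under a known map $T_e$ such that $T_e$ and $T_e^{-1}$ are $\Lambda$-Lipschitz.

On the line, this means a density between $1/\Lambda$ and $\Lambda$ on an interval. The condition concerns the analyst's output, while the truth remains arbitrary. If a one-dimensional truth happens to be regular too, any imputation can be made regular without increasing its error: project its quantile function in $L^2$ onto the closed convex set of regular quantile functions.

We say that the imputation has *error at most $\varepsilon$* if
$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}W_2^2(\mu_e,\nu_e)\le\varepsilon^2 .$$

### 2.3 Simultaneous bands and the modulus of the error

For bands, $\mu_e$ and $\nu_e$ are arbitrary distributions on $\mathbb R$, with CDFs $F_e$ and $G_e$. Diameters are measured in the supremum norm between CDFs. A bound $\|F_e-G_e\|_\infty\le w$ controls every threshold probability. It also gives the quantile band
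$$G_e^{-1}(t-w)\le F_e^{-1}(t)\le G_e^{-1}(t+w),\qquad w<t<1-w.$$

We transform a sample $Y$ to
$$X=(1-V)G_e(Y-)+VG_e(Y),\tag{1}$$
where $V$ is independent and uniform on $[0,1]$. If the imputation is correct, $X$ is uniform.

Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing and concave. The error has *modulus $\omega$* if
$$\big|\mathbb P(X\in I)-|I|\big|\le\omega(|I|)$$
for every entry and every interval $I\subseteq[0,1]$. For example, if each $G_e$ is continuous and $\|F_e-G_e\|_\infty\le\varepsilon$, we may take $\omega\equiv2\varepsilon$. Neither procedure is told $\varepsilon$ or $\omega$.

## 3 Optimal confidence sets for imputed distributions

### 3.1 From certificates to coverage

Let $z_{ej}\ge0$ be finitely many certificates for entry $e$, indexed by $j$, with unbiased estimators $S_{ej}$. Put $S_j=\sum_{e\in\mathcal R}S_{ej}$ and $Z_j=\sum_{e\in\mathcal R}z_{ej}$. Suppose that
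$$\operatorname{Var}(S_j\mid\mathcal R)\le\gamma_j(Z_j+B_j)^2,\qquad \sum_j\gamma_j\le\delta/8,\tag{2}$$
where $B_j>0$ is a known function of $\mathcal R$. Define
$$\hat z_j=\frac{2\max(S_j,0)+B_j}{\alpha K/2}.\tag{3}$$

**Lemma 1 (Certificate principle).** Under (2), with probability at least $1-\delta$ there is a set of at least $(1-\alpha)|\mathcal E|$ entries with the following property. Every inequality
$$\operatorname{dist}(\mu_e,\nu_e)\le a+\sum_j a_jz_{ej}^{1/k_j}\qquad(a,a_j\ge0,\ k_j\ge1)$$
that holds on all of $\mathcal E$ remains true on this set with $\hat z_j$ in place of $z_{ej}$. Moreover, if $\pi_e\le\Gamma\pi$, then
$$\mathbb E\hat z_j\le C\Big(\frac1{|\mathcal E|}\sum_{e}z_{ej}+\frac{\mathbb EB_j}K\Big).\tag{4}$$

### 3.2 Wasserstein balls in every dimension

The procedure has three steps.

**Step 1: Standardize.** For each sample $Y$, let $Y'$ be a nearest point in the support of $\nu_e$, and put $X=T_e^{-1}(Y')$. Let $S_{e0}$ be the entry's sample mean of $|Y-Y'|^2$.

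**Step 2: Estimate the certificates.** If $d=1$, let $S_{e1}$ be the average over pairs $i\ne i'$ of
$$\int_0^1(\mathbf 1\{X_i\le t\}-t)(\mathbf 1\{X_{i'}\le t\}-t)\,dt .$$

If $d\ge2$, first move the samples to the unit torus. Multiply each coordinate of each sample by an independent random sign and divide by two. Then add, modulo one, a uniform random shift shared by the entry's samples.

For each level $1\le m\le L_{\max}=\lfloor d^{-1}\log_2(n^2K)\rfloor$, let $n_I$ count the samples in the dyadic cube $I$ of side $2^{-m}$. With $v=2^{-md}$, $s=\min(nv,1)$ and $\lambda=s/(nv)$, set
$$S_{em}=\frac v{s^2}\sum_I\left[\frac{(1-\lambda)^{n_I}}{(1-\lambda v)^n}-1\right],\qquad 0^0=1.\tag{5}$$
At fine scales $\lambda=1$, and this statistic counts empty cells.

**Step 3: Form the radius.** If $J$ statistics are used, apply (3) with
$$\gamma_m=\gamma=\frac{\delta}{8J},\qquad B_m=\frac{C_0\tau_m}\gamma,\qquad \tau_m=\frac{\sqrt{2^{md}(K+|\mathcal R|)}}n .$$
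For $d=1$, set $\hat r=\hat z_0^{1/2}+\Lambda\hat z_1^{1/2}$. For $d\ge2$, set
$$\hat r=\hat z_0^{1/2}+C_0\Lambda\min_{0\le L\le L_{\max}}\Big\{2^{-L}+\sum_{m=1}^L2^{-m}\hat z_m^{1/2}\Big\}.$$
Here $C_0\ge1$ is a sufficiently large constant depending only on $d$. Return the ball of radius $\hat r$ around each $\nu_e$.

**Theorem 1 (Minimax radius).** Let $n\ge2$ and $\varepsilon\in[0,1]$, let the imputations be regular, and define
$$r_d(\varepsilon)=\varepsilon+(n^2K)^{-1/\max(d,4)}+\mathbf 1\{d\ge3\}\,\varepsilon^{2/d}n^{-(d-2)/d^2}.\tag{6}$$

(a) The balls are honest.

(b) If the error is at most $\varepsilon$, then $\mathbb E\hat r\le Cr_1(\varepsilon)$ for $d=1$, and $\mathbb E\hat r\le C\ell^{3/2}r_d(\varepsilon)$ for $d\ge2$.

(c) Let $\nu_e=U$ and $\pi_e=\pi\le1/2$ for all $e$. For every honest procedure, there is an array $(\mu_e)$ with error at most $\varepsilon$ on which the expected size is at least $cr_d(\varepsilon)$ for $d\le2$, and at least $c\min(n,\ell)^{-4/d}r_d(\varepsilon)$ for $d\ge3$.

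(d) If the arrays in (b) and (c) must also satisfy $\mu_e\le\Lambda\nu_e$, both statements hold with the third term of (6) deleted. Honesty is still required for all arrays.

The lower bound allows confidence sets of any shape and center. On the line, the price of honesty is $(n\sqrt K)^{-1/2}$. This is the error one would incur with $n\sqrt K$ samples from the missing entry itself.

The third term equals $\varepsilon^{2/d}(n^{-1/d})^{1-2/d}$. It is a weighted geometric mean of the imputation's error and the error $n^{-1/d}$ of an entry's own empirical distribution. An imputation that improves on the raw samples by a factor $A$ can therefore be certified, in the worst case, to improve on them only by about $A^{2/d}$. For fixed $n$, the obstruction persists as $K\to\infty$.

**Remark 1 (Why dimension three differs).** One truth may collapse onto a few atoms in rare regions. Another may be finely granular almost everywhere. We construct such alternatives so that they produce the same ties among samples. For $d\ge3$, the second is much farther from the imputation than the first.

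### 3.3 Simultaneous confidence bands

Transform the samples by (1). For $1\le m\le\ell$, partition $[0,1]$ into right-closed intervals $I$ of length $h=2^{-m}$, with $0$ included in the first. For each even $k$ with $2\le k\le\min(n,2\ell)$, set
$$S_{emk}=\sum_I\binom nk^{-1}\sum_{i_1<\dots<i_k}\ \prod_{t=1}^k\big(\mathbf 1\{X_{i_t}\in I\}-h\big).$$
The inner sum is a function of the count in $I$ alone, so no enumeration of subsets is needed. Apply (3) with
$$\gamma_{mk}=\frac\delta{8m^2k^2},\qquad A=\frac{6k^2}{\gamma_{mk}n},\qquad B_{mk}=\frac{A^k+\sqrt{A^k|\mathcal R|h^{k-1}}}{\gamma_{mk}} .$$
Return the bands $G_e\pm\hat w$, where
$$\hat w=\min_{0\le L\le\ell}\Big\{2^{-L}+\sum_{m=1}^L\min_k\hat z_{mk}^{1/k}\Big\}.$$

**Theorem 2 (Minimax width).** Let $n\ge2$ and $\sigma_k(h)=\sqrt{h/n}\,(Kh)^{-1/(2k)}$. Define
$$w_\omega=\max_{h\in\{1/2,1/4,\dots\}}\ \min\Big\{h,\ \min_{\substack{2\le k\le n\\k\text{ even}}}\big[\omega(h)h^{-1/k}+\sigma_k(h)\big]\Big\}.\tag{7}$$

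(a) The bands are honest for arbitrary imputations.

(b) If the error has modulus $\omega$, then $\mathbb E\hat w\le C\ell^9w_\omega$.

(c) Let $\nu_e$ be uniform on $[0,1]$ and $\pi_e=\pi\le1/2$ for all $e$. Every honest procedure has expected size at least $cw_\omega$ on some array whose error has modulus $\omega$.

The first term in the bracket is the cost of bounding a maximum over $1/h$ cells by a $k$-th moment. The second is the cost of estimating that moment. The best degree can differ from scale to scale.

**Corollary 1 (Hölder errors).** Let $\omega(h)=\varepsilon h^\beta$, with $0<\varepsilon\le1/2$ and $0\le\beta\le1$.

(a) If $\beta\ge1/2$, then $w_\omega\asymp\varepsilon+(n\sqrt K)^{-1/2}$. If $\beta>1/2$, then $\mathbb E\hat w\le C_\beta w_\omega$, with no logarithmic loss.

(b) Let $n'$ be the largest even integer not exceeding $n$. If $\beta<1/n'$ and $K\ge\varepsilon^{-2n}$, then
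$$w_\omega\asymp\varepsilon^{1/(1+1/n'-\beta)}.$$

Up to logarithms, part (a) includes errors as rough as a Brownian bridge. Part (b) with $\beta=0$ gives $\varepsilon^{n'/(n'+1)}$ when the error is only bounded uniformly.

For completeness, we record the analogue of Barber's (2020) impossibility result.

**Proposition 1 (One sample is insufficient).** Let $n=1$ and $\pi_e=\pi\le1/2$. In either distance, every honest procedure has expected size at least $c$ when $\mu_e=\nu_e=U$ for all $e$.

## 4 Inference for distributional matrix completion

Let $(\mu_{ij})$ be any $N\times M$ matrix of distributions. Suppose its entries are observed independently with probabilities $p_{ij}\ge p$, where $p$ is known, and that each observed entry has $n\ge2$ samples.

Assign each observed entry to a training fold by a fair coin, and run any imputation method on that fold. For balls, its output must be regular. Let $\mathcal E$ contain all entries outside the fold, including every missing entry. Apply Sec. 3 with $\pi=p/2$, returning the set of all distributions if $K$ is below the threshold of Sec. 2.1.

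**Corollary 2 (Model-free inference for DMC).**

(a) Conditional on the training fold, the resulting sets are honest.

(b) Suppose $(\mu_{ij},p_{ij})$ is a random array whose law is invariant under row and column permutations. Suppose also that the imputation method respects these permutations and that $p_{ij}\le2/3$. Then, for each fixed $(i,j)$,
$$\mathbb P\big(\mu_{ij}\in\mathcal C_{ij}\mid(i,j)\text{ is missing}\big)\ge1-2(\alpha+\delta).$$

(c) Let $d=1$, $p_{ij}\le\Gamma p$ and $pNM\ge64\log(2/\delta)/\alpha$. Let $\varepsilon$ be the realized error of the imputation on $\mathcal E$. With probability at least $1-e^{-NM/8}$,
$$\mathbb E[\hat r\mid\text{training fold}]\le C\Big(\varepsilon+\frac1{\sqrt{np\min(N,M)}}\Big).$$

Part (b) covers $\mu_{ij}=f(x_i,y_j)$ and $p_{ij}=g(x_i,y_j)$ with i.i.d. latent factors and merely measurable $f,g$. In part (c), the second term is the error of estimating just one parameter per row and per column. Whenever the imputation's error is at least this large, the honest radius is within a constant factor of it.

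## 5 Discussion

We determined the price of dropping the model from inference in DMC. Two samples per entry certify Wasserstein error essentially for free in dimensions one and two. Higher dimensions and rough uniform errors carry an unavoidable polynomial cost.

The results have several limits. They require overlap and independent samples within an entry, and missingness may depend on the distributions but not on the realized samples. The optimal Wasserstein radius for irregular imputations remains open, as do the exact logarithmic factors. Finally, we have not optimized constants or run experiments, and practical use would benefit from sharper variance bounds.

## References

- Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., and Wieder, U. (2025). Provable uncertainty decomposition via higher-order calibration. *ICLR*.
- Armstrong, T., Kolesár, M., and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.
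- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.
- Blackwell, D., and MacQueen, J. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.
- Canonne, C., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Carpentier, A., Klopp, O., Löffler, M., and Nickl, R. (2018). Adaptive confidence sets for matrix completion. *Bernoulli* 24.
- Chen, Y., Fan, J., Ma, C., and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.
- Choi, K., Feitelberg, J., Chin, C., Agarwal, A., and Dwivedi, R. (2024). Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381.
- David, F. N. (1950). Two combinatorial tests of whether a sample has come from a given population. *Biometrika* 37.
- Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* 48.
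- Feitelberg, J., Choi, K., Agarwal, A., and Dwivedi, R. (2024). Distributional matrix completion via nearest neighbors in the Wasserstein space. arXiv:2410.13112.
- Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. (2023). Testing with non-identically distributed samples. Preprint.
- Gui, Y., Barber, R. F., and Ma, C. (2023). Conformalized matrix completion. *NeurIPS*.
- Indyk, P., and Thaper, N. (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*.
- Johnson, D., Tarlow, D., Duvenaud, D., and Maddison, C. (2024). Experts don't cheat: learning what you don't know by predicting pairs. *ICML*.
- Lee, Y., and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
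- Lunde, R., Yang, M., Levina, E., and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
- Niles-Weed, J., and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.
- Robins, J., and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Wang, J., and Wong, R. K. W. (2026). Low-rank distributional matrix completion. arXiv:2606.04176.

## A Common ingredients

### A.1 Proof of Lem. 1: Certificate principle

Let $\Delta_e=\operatorname{dist}(\mu_e,\nu_e)$, and let $\Delta^*$ be the $\lceil\alpha|\mathcal E|\rceil$-th largest of these numbers. At least $(1-\alpha)|\mathcal E|$ entries have $\Delta_e\le\Delta^*$.

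The set $\mathcal B=\{e\in\mathcal R:\Delta_e\ge\Delta^*\}$ has expected cardinality at least $\alpha K$. By Chernoff's bound, $|\mathcal B|\ge\alpha K/2$ except with probability $e^{-\alpha K/8}\le\delta/2$. By Chebyshev's inequality, $S_j\ge Z_j-(Z_j+B_j)/2$ for all $j$, except with probability $4\sum_j\gamma_j\le\delta/2$.

On both events, $Z_j/|\mathcal B|\le\hat z_j$. Averaging any of the assumed inequalities over $\mathcal B$ and applying Jensen's inequality gives
$$\Delta^*\le a+\sum_ja_j(Z_j/|\mathcal B|)^{1/k_j}\le a+\sum_ja_j\hat z_j^{1/k_j}.$$
Finally, (2) gives $\mathbb E[\max(S_j,0)\mid\mathcal R]\le2Z_j+B_j$, and $\mathbb EZ_j\le\Gamma\pi\sum_ez_{ej}$. This proves (4). ∎

### A.2 A variance bound for cell statistics

**Lemma 2.** Let $X_1,\dots,X_n$ be i.i.d., let the disjoint cells $I$ have probabilities $p_I$, and put $\xi_I=\mathbf 1_I-p_I$. For any coefficients $c_{jI}$,
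$$\operatorname{Var}\Big(\sum_{J\subseteq[n]}\sum_Ic_{|J|,I}\prod_{i\in J}\xi_I(X_i)\Big)\le\sum_{j=1}^n\binom nj\sum_Ic_{jI}^2p_I^j .$$

*Proof.* Terms belonging to different sets $J$ are orthogonal. For $|J|=j\ge1$, the term is obtained from $\sum_Ic_{jI}\prod_{i\in J}\mathbf 1_I(X_i)$ by centering in each coordinate, which is an orthogonal projection. Since the cells are disjoint, the uncentered function has squared norm $\sum_Ic_{jI}^2p_I^j$. ∎

## B Proof of Thm. 1: Upper bounds

### B.1 Overview and reduction to the uniform distribution

Let $\tilde\mu_e$ be the law of the standardized sample $X$, and let $z_{e0}=\mathbb E|Y-Y'|^2$. The triangle inequality and the definition of $Y'$ give
$$\begin{gathered}W_2(\mu_e,\nu_e)\le z_{e0}^{1/2}+\Lambda W_2(\tilde\mu_e,U),\\ z_{e0}\le W_2^2(\mu_e,\nu_e),\qquad W_2(\tilde\mu_e,U)\le2\Lambda W_2(\mu_e,\nu_e).\end{gathered}\tag{8}$$
It remains to compare $W_2(\tilde\mu_e,U)$ with the certificates, and to verify
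$$\operatorname{Var}(S_m\mid\mathcal R)\le C_0(\tau_mZ_m+\tau_m^2),\tag{9}$$
which implies (2). For $m=0$, (9) follows from $\operatorname{Var}S_{e0}\le dz_{e0}/n$.

### B.2 The line

Let $H$ be the CDF of $\tilde\mu_e$. The pair statistic has mean
$$z_{e1}=\int_0^1(H(x)-x)^2dx=\int_0^1(H^{-1}(t)-t)^2dt=W_2^2(\tilde\mu_e,U).$$
The middle equality holds because both sides integrate $2|x-t|$ over the region between the graph of $H$ and the diagonal.

The kernel is an inner product of functions of norm at most one. Splitting it into linear and degenerate parts gives
$$\operatorname{Var}S_{e1}\le\frac{4z_{e1}}n+\frac2{n(n-1)}.$$
This proves (9). Lem. 1 and (8) now give honesty and $\mathbb E\hat r\le C(\varepsilon+(n^2K)^{-1/4})$.

### B.3 The empty-cell certificate

Let $d\ge2$, and condition on the shifts. Write $\rho$ for the law of an entry's samples on the torus, and $W_{\mathbb T}$ for the 2-Wasserstein distance there. Then
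$$W_{\mathbb T}(\rho,U)=\tfrac12W_2(\tilde\mu_e,U).\tag{10}$$
One inequality follows by using the same signs on both sides of a coupling. The other follows by undoing the shift and folding the torus onto the cube, which is a 2-Lipschitz map.

Let $f_m$ be the histogram density of $\rho$ at level $m$, and put $u_m=|f_m-1|$. The constants in the next two lemmas depend only on $d$.

**Lemma 3 (Mean and variance).** The statistic (5) satisfies
$$z_{em}:=\mathbb ES_{em}\asymp\int\min(u_m^2,u_m/s),\qquad \operatorname{Var}S_{em}\le C\Big(\frac1{n^2v}+\frac{z_{em}}{ns}\Big).$$

*Proof.* Put
$$p_I=\rho(I),\qquad \lambda'=\frac\lambda{1-\lambda v}\in[\lambda,2\lambda],\qquad x_I=\lambda'(p_I-v)\in[-2/n,1].$$
Write $t_I=n|x_I|$ and $\psi(t)=\min(t^2,t)$. On $I$ we have $t_I\asymp su_m$. The ratio in (5) is
$$\prod_{i=1}^n\big(1-x_I-\lambda'\xi_I(X_i)\big).\tag{11}$$

*Mean.* Since $\sum_Ix_I=0$,
$$z_{em}=\frac v{s^2}\sum_I\Psi(x_I),\qquad\Psi(x)=(1-x)^n-1+nx .$$
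We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''\asymp n^2$ on $[-2/n,1/n]$. On $[1/n,1]$, convexity gives $nx\Psi(1/n)\le\Psi(x)\le nx$. Hence $\Psi(x_I)\asymp\psi(t_I)$, which proves the first claim.

*Variance.* Expand (11) and apply Lem. 2. Put $y_I=\lambda'^2p_I$, so that $ny_I\le4\lambda(s+t_I)$. Since $\sum_I\xi_I=0$, we may subtract a common constant from the first-order coefficients. The first-order contribution of cell $I$ is then at most
$$ny_I\big((1-x_I)^{n-1}-1\big)^2\le C\lambda(1+t_I)\min(t_I^2,1)\le C\lambda\psi(t_I).$$

For the higher orders, note that
$$(1-x_I)^2+y_I=\frac{(1-\lambda p_I)^2+\lambda^2p_I}{(1-\lambda v)^2}\le(1-\lambda v)^{-2}\le e^{4/n}.$$
The binomial theorem, used directly and with $\binom nj\le n^2\binom{n-2}{j-2}$, gives
$$\sum_{j\ge2}\binom njy_I^j(1-x_I)^{2(n-j)}\le e^4\min\{1,(ny_I)^2\}\le C\big(\lambda^2s^2+\lambda\psi(t_I)\big).$$
Sum over the $1/v$ cells, multiply by $v^2/s^4$, and use $\lambda v=s/n$. ∎

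For $m\le L_{\max}$ we have $n^2Kv\ge1$, and hence $1/(ns)\le\tau_m$. Thus Lem. 3 implies (9).

### B.4 Comparison with the Wasserstein distance

**Lemma 4 (Two-sided transport bound).** For every $L\le L_{\max}$ and every shift,
$$W_{\mathbb T}(\rho,U)\le C\Big(2^{-L}+\sum_{m=1}^L2^{-m}z_{em}^{1/2}\Big).\tag{12}$$
Conversely, with $h=2^{-m}$ and expectation over the shift,
$$h^2\,\mathbb E\int\min\big(u_m^2,u_m^{1+2/d}\big)\le CW_{\mathbb T}^2(\rho,U).\tag{13}$$

*Proof of (12).* Talagrand's (1996) inequality states that $W_2^2(Q,\mathsf N)\le2\,\mathrm{KL}(Q\|\mathsf N)$ for the standard Gaussian law $\mathsf N$. Applying the normal CDF in each coordinate yields
$$W_2^2(Q,U)\le\mathrm{KL}(Q\|U)\le\chi^2(Q\|U)$$
on the unit cube. Use this inside each cube of level $m-1$ to obtain
$$W_2^2(f_m,f_{m-1})\le4h^2\int\frac{(f_m-f_{m-1})^2}{f_{m-1}}\le Ch^2\int\big(\sqrt{f_m}-\sqrt{f_{m-1}}\big)^2 .$$
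Here cubes of zero mass are omitted, and the second step uses $f_m\le2^df_{m-1}$.

By the triangle inequality and convexity of $(\sqrt t-1)^2$, the last integral is at most
$$4\int(\sqrt{f_m}-1)^2\le4\int\min(u_m^2,u_m)\le Cz_{em}.$$
Now sum the distances over levels, using $f_0=1$ and $W_2(\rho,f_L)\le\sqrt d\,2^{-L}$. Torus distance is at most Euclidean distance, so (12) follows.

*Proof of (13).* Take the shift to be zero, and put $Q_x=x+[0,h)^d$ and $u(x)=|\rho(Q_x)/h^d-1|$. The expectation in (13) equals $\int\min(u^2,u^{1+2/d})\,dx$.

Let $(X,Y)$ be an optimal coupling of $U$ and $\rho$, and let $R$ be the torus distance from $X$ to $Y$. Let $A_x$ be the event that exactly one of the two points lies in $Q_x$. Then $\mathbb P(A_x)\ge h^du(x)$.

On $A_x$, the point $X$ is within distance $R$ of $\partial Q_x$. The $t$-neighborhood of this boundary has volume at most $C(h^{d-1}t+t^d)$. For a small enough $c$, it follows that
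$$\mathbb P\big(A_x,\ R>t(x)\big)\ge\tfrac12h^du(x),\qquad t(x)=ch\min\{u(x),u(x)^{1/d}\}.$$

For fixed $(X,Y)$, the set of $x$ for which $A_x$ occurs has volume at most $Ch^{d-1}\min(R,h)$. The increasing function $g(R)=\max(R,R^2/h)$ satisfies
$$g(R)\min(R,h)=R^2,\qquad g(t(x))\ge c'h\min\{u(x),u(x)^{2/d}\}.$$
Therefore
$$\frac{c'}2h^{d+1}\int\min(u^2,u^{1+2/d})\,dx\le\int\mathbb E[g(R)\mathbf 1_{A_x}]\,dx\le Ch^{d-1}\mathbb ER^2 .\qquad∎$$

### B.5 Assembly

Honesty follows from Lem. 1, applied conditionally on the shifts, together with (8), (10) and (12).

For the size, observe that $\min(u^2,u/s)\le s^{-(1-2/d)}\min(u^2,u^{1+2/d})$. Combining (4), (8), (10), Lem. 3 and (13), with $h=2^{-m}$, gives
$$\mathbb E\big[h\hat z_m^{1/2}\big]\le C\Big(\varepsilon s^{-(d-2)/(2d)}+\sqrt\ell\,h^{1-d/4}(n^2K)^{-1/4}\Big).\tag{14}$$
Similarly, $\mathbb E\hat z_0^{1/2}\le C(\varepsilon+\sqrt\ell\,(n^2K)^{-1/4})$.

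Put $h_*=\varepsilon^{2/d}n^{-(d-2)/d^2}$, and take the largest $L$ with $2^{-L}\ge\max\{h_*,(n^2K)^{-1/d}\}$. Then $2^{-L}\le2r_d(\varepsilon)$. For $m\le L$,
$$\varepsilon s^{-(d-2)/(2d)}\le\varepsilon+h_*(h_*/h)^{(d-2)/2}\le\varepsilon+h_*,$$
$$h^{1-d/4}(n^2K)^{-1/4}\le(n^2K)^{-1/\max(d,4)} .$$
Summing (14) over at most $\ell$ levels proves (b).

If $\mu_e\le\Lambda\nu_e$, then $u_m\le\Lambda$, so $u_m^2\le C\min(u_m^2,u_m^{1+2/d})$. The power of $s$ disappears from (14). Taking $L=L_{\max}$ proves the upper bound in (d). ∎

## C Proof of Thm. 2: Upper bounds

**Certificates.** Let $H$ be the CDF of (1), and put $a_I=\mathbb P(X\in I)-h$. Then
$$z_{emk}=\mathbb ES_{emk}=\sum_Ia_I^k\ge\max_I|a_I|^k .$$
Since $H(G_e(y)-)\le F_e(y)\le H(G_e(y))$, we have $\|F_e-G_e\|_\infty\le\sup_{t\in[0,1]}|H(t)-t|$.

For an interior grid point $t$ of level $L$, the interval $[0,t]$ is a disjoint union of at most one cell from each level up to $L$. Monotonicity of $H$ between grid points therefore gives, for any choice of even degrees $k_m$,
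$$\|F_e-G_e\|_\infty\le2^{-L}+\sum_{m=1}^Lz_{emk_m}^{1/k_m}.\tag{15}$$

**Variance.** Write $\mathbf 1_I-h=a_I+\xi_I$. The coefficients in Lem. 2 are $c_{jI}=a_I^{k-j}\binom kj/\binom nj$ for $j\le k$. Since $\binom kj/\binom nj\le(k/n)^j$,
$$\operatorname{Var}S_{emk}\le\sum_I\big[(a_I^2+y_I)^k-a_I^{2k}\big],\qquad y_I=\frac{k(h+|a_I|)}n .$$

Write $\gamma=\gamma_{mk}$. If $y_I\le\gamma a_I^2/(2k)$, the summand is at most $\gamma a_I^{2k}$. Otherwise it is at most $(3ky_I/\gamma)^k\le A^k(h^k+a_I^k)$. The sum of $a_I^{2k}$ over cells and revealed entries is at most $Z_{mk}^2$, so
$$\operatorname{Var}(S_{mk}\mid\mathcal R)\le\gamma Z_{mk}^2+A^kZ_{mk}+A^k|\mathcal R|h^{k-1}\le\gamma(Z_{mk}+B_{mk})^2 .$$
Also $\sum\gamma_{mk}\le\delta/8$. Lem. 1 and (15) prove (a).

**Width.** The modulus gives $z_{emk}\le\omega(h)^k/h$. By (4) and Jensen's inequality,
$$\mathbb E\hat z_{mk}^{1/k}\le C\Big[\omega(h)h^{-1/k}+m^3k^5\big(\sigma_k(h)+n^{-1}K^{-1/k}\big)\Big].\tag{16}$$

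Take the largest $L\ge0$ with $2^{-L}>w_\omega$. The term $h=1/2$ in (7) shows that $w_\omega\ge2^{-\ell}$, so $L\le\ell$.

At every level $m\le L$, some even $k\le n$ makes the bracket in (7) at most $w_\omega$. If $k>2\ell$, replacing it by $2\ell$ increases the bracket by at most a factor of two, because $h$ and $Kh$ lie in $[2^{-\ell},2^\ell]$. For the resulting degree, $\sigma_k(h)\le2w_\omega<2h$, and thus
$$n^{-1}K^{-1/k}\le\sigma_k(h)^2/h\le2\sigma_k(h).$$
Each level therefore contributes at most $C\ell^8w_\omega$. Since $2^{-L}\le2w_\omega$, part (b) follows. ∎

## D Proofs of the lower bounds

Throughout this appendix, $\nu_e=U$ and $\pi_e=\pi\le1/2$.

### D.1 Reduction to two priors

Call a prior on distributions *$w$-spread* if two independent draws are at distance at least $w$ with probability at least $1/2$.

**Lemma 5.** Draw the entries i.i.d. from a prior $\Pi_0$ or $\Pi_1$. Suppose that:

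1. under $\Pi_0$, the array belongs to a given class with probability at least $0.95$;
2. $\Pi_1$ is $w$-spread;
3. the two laws of the data are within total variation $0.05$.

Then every honest procedure has expected size at least $w/20$ on some array in the class.

*Proof.* A set of diameter less than $w$ has $\Pi_1$-probability at most $2^{-1/2}<0.71$. Under $\Pi_1$, an unrevealed entry still has law $\Pi_1$ given the data. Honesty bounds the expected fraction of uncovered entries by $\alpha+\delta\le0.1$.

Hence the expected fraction of entries that are unrevealed and receive a set of diameter less than $w$ is at most $0.1/0.29<0.35$. On average, at least half the entries are unrevealed. So the expected fraction with diameter at least $w$ is at least $0.15$. Passing to $\Pi_0$ loses at most $0.05$, and restricting to the class loses at most another $0.05$. ∎

Our first constructions divide $[0,1]^d$ into cubes of side $h$ and volume $v=h^d$. Split each cube in half along the first coordinate, and let $\chi$ equal $1$ and $-1$ on the two halves. Under $\Pi_i$, the density on cube $I$ is $1+\theta_I\chi$, where the $\theta_I$ are i.i.d. from a law $\kappa_i$ on $[-1,1]$.

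**Lemma 6.** Suppose $\kappa_0(\{0\})+\kappa_1(\{0\})\ge1$, and let $D_j$ be the difference of their $j$-th moments. The laws of the data satisfy
$$\mathrm{TV}^2\le\frac Kv\sum_{j=1}^n\frac{(nv)^j}{j!}D_j^2 .\tag{17}$$

*Proof.* The revealed set and the cube containing each sample have the same law under both priors. Given these, the cubes are independent.

In a cube with $n_I$ samples, the densities relative to uniform sampling are $g_i=\int\prod_t(1+\theta\chi(X_t))\,d\kappa_i(\theta)$, and $g_0+g_1\ge1$. Products of the $\chi(X_t)$ over different index sets are orthonormal, so
$$\int(\sqrt{g_1}-\sqrt{g_0})^2\le\int(g_1-g_0)^2=\sum_j\binom{n_I}jD_j^2 .$$
This squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$. Sum over cubes and revealed entries, and use $\mathbb E\binom{n_I}j\le(nv)^j/j!$. ∎

### D.2 Proof of Thm. 1(c): The first two terms

Let $\kappa_1$ be uniform on $\{-\theta,\theta\}$. With probability at least $1/2$, two draws from $\Pi_1$ have different signs on at least half the cubes. On those cubes, define a test function as $\operatorname{sign}(\theta_I)\chi$ times the distance to the boundary of the half-cube, and set it to zero elsewhere. This function is 1-Lipschitz and shows that $W_2\ge W_1\ge c\theta h$. Thus $\Pi_1$ is $c\theta h$-spread.

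For the first term of (6), take $h=1$, $\theta=\varepsilon$ and $\Pi_0=\Pi_1$. Monotone transport in the first coordinate gives $W_2(\mu,U)\le\varepsilon$, so Lem. 5 applies.

For the second term, take $\kappa_0=\delta_0$, so that the error is zero under $\Pi_0$. When $nv\theta^2\le1$, (17) gives $\mathrm{TV}^2\le Kn^2v\theta^4$. For $d\le4$, choose $h=1$ and $\theta=(400n^2K)^{-1/4}$. For $d>4$, choose $\theta=1$ and $1/h=\lceil(400n^2K)^{1/d}\rceil$. Lem. 5 gives the required bound in each case.

All these densities are at most two, so this also proves the lower bound in (d).

### D.3 Proof of Thm. 1(c): The third term

Let $d\ge3$ and $1/h=\lceil n^{1/d}\rceil$. We may assume $0<\varepsilon\le h$, since otherwise the third term is at most $C\varepsilon$. Put $r=\min(n,\ell+d+5)$.

**A family of granular distributions.** Give each cube mass $v=h^d$ and a parameter $x\ge0$. If $x=0$, its conditional distribution is the uniform law $U_I$. If $x>0$, draw it from the Dirichlet process with base measure $U_I$ and concentration $1/x$. We use two standard facts.

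- After averaging over the process, the conditional law of sample $i+1$ given the earlier ones is $(U_I+x\sum_{j\le i}\delta_{X_j})/(1+ix)$ (Blackwell and MacQueen, 1973).
- The first $R$ stick-breaking atoms carry expected mass $1-(1+x)^{-R}$ (Sethuraman, 1994).

Let $P_x^{(j)}$ be the joint law of $j$ samples, and put $q(x)=\prod_{i=0}^{r-1}(1+ix)$. By the first fact, $q(x)P_x^{(j)}$ is a measure-valued polynomial in $x$ of degree less than $r$, for every $j\le r$.

**Matching the samples.** Take nodes $x_i=i^2/r^4$ for $0\le i\le r$, with Lagrange basis polynomials $L_i$. For $0<x<x_1$, interpolation gives
$$P_x^{(j)}=\sum_{i=0}^rc_iP_{x_i}^{(j)}\quad(j\le r),\qquad c_i=L_i(x)\frac{q(x_i)}{q(x)}.\tag{18}$$
Comparing total masses shows that $\sum_ic_i=1$. For $i\ge1$,
$$|L_i(x)|\le\frac x{x_i}\prod_{\substack{1\le j\le r\\j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac x{x_i}\cdot\frac{2(r!)^2}{(r-i)!(r+i)!}\le\frac{2x}{x_i}.$$
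Since $q(x)\ge1$ and $q(x_i)\le2$, we obtain $b:=\sum_{i\ge1}|c_i|\le7r^4x$. Choose
$$x=\frac{\varepsilon^2}{700\,d\,r^4h^2},\qquad\text{so that}\qquad b\le\frac{\varepsilon^2}{100\,dh^2}\le0.01 .$$

The signed measure $\delta_x-\sum_ic_i\delta_{x_i}$ has total mass zero, and $c_0>0$. Its positive and negative parts therefore have a common mass in $[1,1+b]$. Normalize them to get laws $\kappa_1$ and $\kappa_0$, respectively. Then $\kappa_1(\{x\})\ge0.99$ and $\kappa_0(\{0\})\ge1-b$. Under $\Pi_i$, draw the cube parameters independently from $\kappa_i$.

By (18), the data can be coupled to agree unless some revealed entry has more than $r$ samples in one cube. This is impossible if $r=n$. Otherwise, since $nv\le1$ and $1/v\le2^dn$, its probability is at most $2^dnK/(r+1)!\le1/32$.

**Accuracy under $\Pi_0$.** Transport within cubes gives $\mathbb EW_2^2(\mu,U)\le bdh^2\le\varepsilon^2/100$. By Markov's inequality, the array has error at most $\varepsilon$ with probability at least $0.99$.

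**Spread under $\Pi_1$.** Let $\mu,\mu'$ be independent draws. Let $\mathcal A$ contain the first $R=\lceil7/x\rceil$ atoms of $\mu$ in each cube with parameter $x$. Then $|\mathcal A|\le R/h^d$ and $\mathbb E\mu(\mathcal A^c)\le0.01+2^{-7}\le0.02$.

For $t=chx^{1/d}$ with $c$ small, the $t$-neighborhood $\mathcal A_t$ has volume at most $0.01$. Since $\mu'$ is independent of $\mathcal A$ and has mean $U$, we have $\mathbb E\mu'(\mathcal A_t)\le0.01$. Hence $\mu(\mathcal A^c)+\mu'(\mathcal A_t)\le1/2$ with probability at least $0.94$.

On that event, every coupling moves at least half the mass by at least $t$. So $\Pi_1$ is $(t/\sqrt2)$-spread, where
$$t\asymp r^{-4/d}\varepsilon^{2/d}h^{1-2/d}\asymp\min(n,\ell)^{-4/d}\,\varepsilon^{2/d}n^{-(d-2)/d^2}.$$
Lem. 5 gives the third term. Taking the largest of the three lower bounds proves (c). ∎

### D.4 Proof of Thm. 2(c)

Fix an $h$ attaining the maximum in (7), and use the construction of Lem. 6 with $d=1$. Put
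$$a=w_\omega/10,\qquad\theta_1=a/h\le1,\qquad\theta_0=\omega(h)/h .$$
We begin with two observations.

*Accuracy.* If all $|\theta_I|\le\theta_0$, the error on an interval of length $t$ is at most $\theta_0\min(t,h)\le\omega(t)$. The last inequality uses concavity and monotonicity of $\omega$.

*Spread.* Suppose $\kappa_1$ gives mass $h$ to $\{\pm\theta_1\}$ and at least $1/2$ to zero. In a given cell, with probability at least $h$, one of two independent draws has $|\theta_I|=\theta_1$ and the other has $\theta_I=0$. Their CDFs then differ by $a/2$ at its midpoint. There are $1/h$ independent cells, so $\Pi_1$ is $(a/2)$-spread.

If $\theta_1\le\theta_0$, let $\kappa_0=\kappa_1$ put mass $h$ on $\theta_1$ and the rest on zero, and apply Lem. 5. From now on, assume $\theta_1>\theta_0$.

**Choice of degree.** Let $k=2r$ be the smallest even number in $[2,n]$ such that $a>\omega(h)h^{-1/k}/5$. If there is none, take the smallest even number above $n$. The choice of $k$ and (7) give
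$$a\le\sigma_j(h)/5\quad\text{for even }j\in[k,n],\qquad\frac{\theta_1^2}{\theta_0^2}\le\frac{h^{-1/(r-1)}}{25}\quad\text{if }r\ge2.\tag{19}$$

**Matching the moments.** Put $y=\theta_1^2$. Let $x_0,\dots,x_{r-1}$ be equally spaced from $0$ to $\theta_0^2$, with only the node $0$ when $r=1$. With $L_i$ the Lagrange basis for these nodes, define
$$\Xi=\delta_y-\sum_iL_i(y)\delta_{x_i}.$$
This signed measure annihilates polynomials of degree less than $r$.

For $j\ge r$, the interpolation remainder formula gives
$$\int x^jd\Xi=y^j\prod_i(1-x_i/y)\sum_{t=0}^{j-r}\mathsf h_t(x_0/y,\dots,x_{r-1}/y)\in[0,y^j].$$
Here $\mathsf h_t$ is the complete homogeneous symmetric polynomial of degree $t$. The upper bound holds because the sum over all $t\ge0$ equals $\prod_i(1-x_i/y)^{-1}$.

The parts $\Xi_+$ and $\Xi_-$ have a common mass $b\le\sum_i|L_i(y)|$. For $r=1$ we have $b=1$. For $r\ge2$, (19) gives
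$$b\le\frac{\big(2(r-1)y/\theta_0^2\big)^{r-1}}{(r-1)!}\le\big(2ey/\theta_0^2\big)^{r-1}\le\frac1{2h}.$$
In both cases $hb\le1/2$.

Give $\theta$ a symmetric sign. Let $\theta^2$ have law $h\Xi_++(1-hb)\delta_0$ under $\kappa_1$, and law $h\Xi_-+(1-hb)\delta_0$ under $\kappa_0$. The accuracy observation applies to $\kappa_0$, and the spread observation applies to $\kappa_1$.

The moment difference $D_j$ vanishes for odd $j$ and for $j<k$. Otherwise $|D_j|\le h\theta_1^j$. By (17) and (19),
$$\mathrm{TV}^2\le Kh\sum_{\substack{k\le j\le n\\j\text{ even}}}\frac{(na^2/h)^j}{j!}\le\sum_{j\ge2}\frac{25^{-j}}{j!}<0.05^2 .$$
Lem. 5 completes the proof. ∎

### D.5 Proof of Prop. 1

Let $\Pi_0$ be concentrated at $U$, and let $\Pi_1$ be the law of $\delta_X$ with $X\sim U$. For $n=1$, the data have the same law under both priors. The prior $\Pi_1$ is $(1/4)$-spread in either distance, so Lem. 5 applies. ∎

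## E Corollaries

### E.1 Proof of Cor. 1

For (a), take $k=2$ in (7) for the upper bound on $w_\omega$, and $h=1/2$ for the lower bound. If $\beta>1/2$, use (16) with $k=2$ and $L=\ell$ to get
$$\mathbb E\hat w\le2^{-\ell}+C\sum_{m=1}^\ell\Big[\varepsilon2^{-m(\beta-1/2)}+m^32^{-m/4}(n^2K)^{-1/4}+m^3(n^2K)^{-1/2}\Big].$$
The first two series converge, and $\ell^4\le C(n^2K)^{1/4}$ controls the third.

For (b), the condition on $K$ gives $\sigma_{n'}(h)\le\varepsilon$. The minimum over $k$ in (7) thus lies between $\varepsilon h^{\beta-1/n'}$ and twice that quantity. Balancing this against $h$ proves the claim. ∎

### E.2 Proof of Cor. 2

Given the training fold and its samples, the entries of $\mathcal E$ are revealed independently with probabilities $p_{ij}/(2-p_{ij})\in[p_{ij}/2,p_{ij}]$. Their samples have not been used by the imputation. This proves (a).

For (b), honesty bounds the expected number of uncovered entries by $(\alpha+\delta)\mathbb E|\mathcal E|$. By symmetry,
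$$\mathbb P\big((i,j)\in\mathcal E,\ \mu_{ij}\notin\mathcal C_{ij}\big)\le(\alpha+\delta)\,\mathbb P\big((i,j)\in\mathcal E\big).$$
Since $p_{ij}\le2/3$, the last probability is at most twice the probability that $(i,j)$ is missing.

For (c), entries belong to $\mathcal E$ independently, each with probability at least $1/2$. Hoeffding's inequality gives $|\mathcal E|\ge NM/4$ with probability at least $1-e^{-NM/8}$. On this event $K\ge pNM/8$, and hence $n\sqrt K\ge np\min(N,M)/\sqrt8$. Thm. 1(b), with $2\Gamma$ in place of $\Gamma$, gives the result. ∎
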